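# ONLINE TASK INFERENCE WITH IMPERFECT BEHAVIOR FOUNDATION MODELS: NEARLY TIGHT REGRET FOR ALL BUT A δ FRACTION OF TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret guarantees for online task inference compare the learner with the policy that a behavior foundation model (BFM) assigns to the true task. They assume exact successor features and greedy policies. We determine how much of this theory survives when the policies and successor feature estimates are arbitrary. Suppose that rewards are linear in $d$ bounded features, the horizon and discount are fixed, and a guarantee is required on each task outside a set of mass $\delta$ under a known task distribution. For $d\ge3$ and $\delta$ below a universal constant, the optimal regret over $n$ episodes, in the worst case over models and task distributions, is

$$\min\Big\{n,\ \big(d+d^{3/4}\delta^{-1/4}+\delta^{-1/2}\big)\sqrt n+n^{1/3}(d/\delta)^{2/3}\Big\}$$

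up to logarithmic factors. The lower bound holds on tasks for which the BFM's policy is exactly optimal. The upper bound is attained by an ensemble method that uses exact posterior samples and never evaluates successor features. In particular, the $\widetilde{\mathcal O}(d\sqrt n)$ rate known for perfect BFMs extends to every BFM on all but a $1/d$ fraction of tasks.

## 1 INTRODUCTION

A behavior foundation model (BFM) provides a policy $\pi_z$ for each task embedding $z$, along with an estimate of its successor features (SFs) (Touati & Ollivier, 2021). In online task inference, an agent learns an unknown reward parameter $\theta$ by executing these policies, and its regret is measured against $\pi_\theta$. Rupf et al. (2026) obtain regret $\widetilde{\mathcal O}(d\sqrt n)$ with the optimistic method OpTI-BFM. Anonymous (2027) obtain $\widetilde{\mathcal O}(d^{3/2}\sqrt n)$ with ESOR-BFM, an ensemble method that performs optimistic search only occasionally.

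Both theorems require a perfect BFM. The experiments on ESOR-BFM suggest that less may suffice, since the method tolerates large perturbations of the SFs. Those experiments also report undiscounted returns for policies trained with a discount, so even flawless pretraining would not make the policies optimal for the reported criterion.

The benchmark $\pi_\theta$ remains meaningful for an imperfect BFM, because it is what zero-shot inference would deploy if the task were known. An adversary could make $\pi_\theta$ the only good policy in an enormous family, so no guarantee can cover every task. A BFM is fixed before the task is chosen, however, and it cannot treat many tasks in this way. This leads to our question: *If the BFM is arbitrary, what regret can be guaranteed on each of a $1-\delta$ fraction of tasks?*

For linear rewards and a known task distribution, the answer is governed by

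$$\Phi(n,d,\delta):=\min\Big\{n,\ \big(d+d^{3/4}\delta^{-1/4}+\delta^{-1/2}\big)\sqrt n+n^{1/3}(d/\delta)^{2/3}\Big\}.\tag{1}$$

Treating the horizon and discount as constants, we prove the following.

- **A lower bound for all learners.** For $d\ge3$ and small $\delta$, there is a task distribution under which every learner has, on some model, regret $\Omega(\Phi)$ on more than a $\delta$ fraction of tasks. For fixed $d$ and $\delta$, SF errors of order $n^{-1/2}$ are enough (Theorem 1).
- **A matching upper bound.** For every task distribution and every BFM, *screened ensemble sampling* has regret $\widetilde{\mathcal O}(\Phi)$ outside a $\delta$ fraction of tasks (Theorem 2). An anytime version has regret $\widetilde{\mathcal O}(d\sqrt n)$ on almost every task, up to an additive constant that depends on the task and model (Corollary 1).
- **A separation from existing methods.** Under an arbitrarily small fixed SF error, episodic ESOR-BFM and exact posterior sampling can both have linear regret on half of the tasks (Proposition 1).

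## 2 RELATED WORK

**Task Inference for Behavior Foundation Models.** We use the interaction protocol and benchmark of Rupf et al. (2026) and Anonymous (2027). Both papers examine inaccurate SFs experimentally and exclude them from their theorems. Bagot et al. (2026) also formulate online transfer as a bandit problem. For linear bandits with a fixed action set, Gopalan (2026) attains $O(d\sqrt n)$ regret with one exact linear optimization per round. That analysis uses convexity of the optimal value in the reward parameter, which an imperfect policy family need not have.

**Learning with Inexact Oracles.** The closest earlier result is due to Wen et al. (2015). In combinatorial semi-bandits with linear generalization, they bound the Bayesian regret of posterior sampling against the output of an arbitrary oracle on the true parameter. Regret against an inexact oracle can be negative, so such an average can hide large losses on many tasks, as Proposition 1 shows. Wang & Chen (2018) show that Thompson sampling can fail with an approximation oracle. Our bounds control individual tasks and determine the price of shrinking the exceptional set.

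**Bandits with Many Arms.** Competing with a top quantile of an arm reservoir is studied by Chaudhuri & Kalyanakrishnan (2018) and Aziz et al. (2018). The term $\sqrt{n/\delta}$ in (1) is the familiar cost of finding a good arm when a $\delta$ fraction of arms are good (Zhu & Nowak, 2020). The term $d\sqrt n$ is the linear bandit rate (Rusmevichientong & Tsitsiklis, 2010). To our knowledge, the other two terms are new. They show that the combined problem can be polynomially harder than the sum of these two problems.

## 3 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|x\|_V=\sqrt{x^\top Vx}$, and $a_+=\max\{a,0\}$. The Euclidean unit ball is $\mathbb B^d$. The symbols $O(\cdot)$ and $\gtrsim$ hide universal constants, and $\widetilde{\mathcal O}$ also hides logarithms. All maps are measurable.

**Models.** Fix a horizon $H$ and a discount $\gamma\in(0,1]$, and let $D_H=\sum_{t=0}^{H-1}\gamma^t$. A *model* consists of a reward-free Markov decision process (MDP), a reward noise distribution, and a BFM. The BFM comprises a feature map $\phi$, policies $\{\pi_z\}_{z\in\mathbb R^d}$, and an SF estimate $\psi(s,a,z)$. Its *SF error* is

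$$\sup_{s,a,z}\Big\|\psi(s,a,z)-\mathbb E\Big[\sum_{t=0}^{H-1}\gamma^t\phi(s_t)\,\Big|\,s_0=s,\ a_0=a,\ \pi_z\Big]\Big\|_2 .$$

We keep the reward assumptions of the earlier analyses, with the task norm normalized to one. We assume nothing about $\psi$ or the policies.

**Assumption 1.** *The features and the task $\theta$ lie in $\mathbb B^d$. The reward at step $t$ of episode $k$ is $r_{k,t}=\langle\phi(s_{k,t}),\theta\rangle+\eta_{k,t}$. The noise variables are i.i.d., centered, 1-sub-Gaussian, and independent of all other randomness.*

**Task Inference.** The learner knows the BFM and a distribution $\mu$ on $\mathbb B^d$, such as the distribution of embeddings used in pretraining. It does not know $\theta$ or the transition kernel. Episodes start from independent draws of the initial state distribution. The learner selects embeddings and observes states and rewards. Define

$$X_k=\frac1{D_H}\sum_{t=0}^{H-1}\gamma^t\phi(s_{k,t}),\qquad G_k=\sum_{t=0}^{H-1}\gamma^tr_{k,t}.$$

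Let $x(z)$ be the mean of $X_k$ when $\pi_z$ is executed for a whole episode. The *self-value* $v(z)=\langle x(z),z\rangle$ is the normalized return of $\pi_z$ on its own task. The expected regret on task $\theta$ is

$$R_n(\theta)=nD_H\,v(\theta)-\mathbb E_\theta\sum_{k=1}^nG_k .$$

The task is fixed in this expectation. We use $\mu$ to measure the set of tasks on which $R_n(\theta)$ is large.

## 4 SCREENED ENSEMBLE SAMPLING

### 4.1 Algorithm

Set

$$\iota=\lceil4\log(20n/\delta)\rceil,\quad m=\lceil4\iota^2/\delta\rceil,\quad \beta=10\iota\sqrt d,\quad \kappa=2\sqrt\iota,\quad c_i=\sqrt{2\iota/i},\quad \epsilon=\Phi/n .$$

The noise distribution is unknown, so we round returns to binary labels, following Agrawal & Goyal (2012). The *label* of episode $k$ is a random sign $Y_k$ whose mean is $G_k/(\kappa D_H)$ clipped to $[-1,1]$. For a dataset $\mathcal D$ of pairs $(X,Y)$, define

$$\mu_{\mathcal D}(dz)\propto\mu(dz)\prod_{\mathcal D}\Big(1+\frac{Y\langle X,z\rangle}{\kappa}\Big),\qquad V=I+\sum_{\mathcal D}XX^\top,\qquad w(X)=\min\{2,\beta\|X\|_{V^{-1}}\}.$$

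To *run* $z$ means to execute $\pi_z$ for one episode. After $i$ runs of $z$ within a step below, $\hat v_i$ denotes the average of $\langle X,z\rangle$ over these runs and $W_i$ denotes the sum of $w(X)$.

---

**Algorithm 1** Base procedure (halts once it has used $n$ episodes)

1. **Initialize.** Set $\mathcal D=\emptyset$, accuracy $\Delta=1$, level $L=-1$, and an arbitrary incumbent $z^\circ$.
2. **Refresh.** Draw $m$ independent members from $\mu_{\mathcal D}$ and empty the buffer.
3. **Screen.** Take the members in turn. Run the current member repeatedly, adding each episode to the buffer. After its $i$-th run, apply the first rule that fires:
   - If $\sum_{\rm buffer}\|X\|_{V^{-1}}^2\ge1$, read the labels of the buffer, add the buffer to $\mathcal D$, and go to Step 2.
   - If $\hat v_i+c_i<L$, reject the member and move to the next.
   - If $W_i+2\iota\le i\Delta$, accept the member and move to the next.
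4. **Compare.** Run each accepted member afresh up to $N=\lceil2\iota/\Delta^2\rceil$ times, rejecting it as soon as $\hat v_i+c_i<L$. Give each survivor the score $\hat v_N-3\Delta$.
5. **Update.** If the best score exceeds $L$, set $L$ to that score and $z^\circ$ to that member. Halve $\Delta$. If $\Delta\ge\epsilon$, go to Step 2. Otherwise run $z^\circ$ in all remaining episodes.

---

Each visit to Step 2 begins an *epoch*. The epochs that share a value of $\Delta$ form a *phase*. An epoch is *closing* if it reaches Step 4, so each phase has at most one closing epoch.

*Screened ensemble sampling* interleaves $\iota$ independent copies of Algorithm 1. A copy that has used $i$ episodes, with total normalized return $S=\sum G_k/D_H$, has index

$$\big(S+\Lambda+2\sqrt{n\iota}\big)/i,\qquad \Lambda=C_0\iota^4\Phi,\tag{2}$$

where $C_0$ is the universal constant fixed in Appendix B.1. An unused copy has index $+\infty$. Each episode goes to a copy of largest index. This is a form of regret balancing (Abbasi-Yadkori et al., 2020).

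**Discussion of Screening.** Under the posterior, the best of $\widetilde{\mathcal O}(1/\delta)$ samples has self-value at least $v(\theta)$, except with probability about $\delta$. Optimism through several posterior samples goes back to Asmuth et al. (2009). Here, identifying the best sample requires rollouts, and doing so at every refresh would be too expensive.

Screening asks a cheaper question: does the ensemble contain a promising member whose return is still uncertain? The expensive comparison happens only when the answer is no, which occurs once per phase. Screening reads no rewards, so the decision to close an epoch does not bias the posterior. Gopalan (2026) also withholds rewards within stages, in order to decouple the design from the noise.

### 4.2 Main Results

**Theorem 1 (Lower Bound).** *There are universal constants $c,\delta_0>0$ with the following property. Let $d\ge3$, $n\ge1$, $H\ge2$, and $0<\delta\le\delta_0$. There is a distribution $\mu$ on $\mathbb B^d$ such that, for every learner, some model with finitely many states and actions satisfies Assumption 1 and*

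$$\mu\big\{\theta:\ \pi_\theta\text{ is optimal for }\theta\ \text{ and }\ R_n(\theta)\ge c\gamma\,\Phi(n,d,\delta)\big\}>\delta .$$

*The policies of this model are greedy for $\psi$, and its SF error is at most $C(d,\delta)/\sqrt n$. The learner may use unlimited computation and change its embedding at every step.*

**Theorem 2 (Upper Bound).** *There is a universal constant $C$ with the following property. Let $\mu$ be any distribution on $\mathbb B^d$, $n\ge1$, and $\delta\in(0,1)$. On every model satisfying Assumption 1, screened ensemble sampling satisfies*

$$\mu\Big\{\theta:\ \max_{n'\le n}R_{n'}(\theta)>CD_H\,\iota^5\,\Phi(n,d,\delta)\Big\}\le\delta .$$

**Corollary 1 (Almost Every Task).** *For every $\mu$ there is a learner, requiring neither $n$ nor $\psi$, with the following property. On every model satisfying Assumption 1 and for $\mu$-almost every $\theta$, there is a finite $C_\theta$, depending also on the model, such that*

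$$R_n(\theta)\le C_\theta+O\big(D_H\,d\sqrt n\log^7(2n)\big)\qquad\text{for all }n.$$

**Discussion of Theorems 1 and 2.** For fixed $H\ge2$ and $\gamma$, the bounds match up to logarithms throughout the range of Theorem 1. When $n\ge d^4/\delta$, the last term of (1) is dominated and three regimes remain.

| Exceptional fraction | Order of $\Phi$ |
|---|---|
| $\delta\ge d^{-1}$ | $d\sqrt n$ |
| $d^{-3}\le\delta\le d^{-1}$ | $d^{3/4}\delta^{-1/4}\sqrt n$ |
| $\delta\le d^{-3}$ | $\sqrt{n/\delta}$ |

For large $n$, the $d\sqrt n$ rate of OpTI-BFM can therefore be attained with arbitrary BFMs outside a fraction $d^{-1}$ of tasks. The $d^{3/2}\sqrt n$ rate of ESOR-BFM can be attained outside a fraction $d^{-3}$. Up to logarithms, neither fraction can be reduced.

## 5 HARD INSTANCES

### 5.1 Uniform Selection of Ensemble Members Fails

**Proposition 1.** *Let $d=2$, $H\ge2$, and $\alpha\in(0,1]$, and let $\mu$ be uniform on the unit circle. There is a model with greedy policies and SF error at most $\sqrt2\alpha$ on which the following hold for all tasks with $\theta_1\theta_2>0$.*

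1. *Episodic ESOR-BFM (Algorithm 2 of Anonymous, 2027), with any ensemble size and any inflation $\nu\ge1$, has $R_n(\theta)\ge0.3\gamma\alpha|\theta_1|n$.*
2. *Exact posterior sampling has $R_n(\theta)=\gamma\alpha|\theta_1|n$, although its regret averaged over $\mu$ is zero.*

*Proof.* From a start state, action $a\in\{\pm1\}$ leads to a state with feature $e_1$ with probability $(1+\alpha a)/2$, and to a state with feature $-e_1$ otherwise. Both states lead to a sink. The start and sink have zero features, and the noise is standard Gaussian. The estimate $\psi$ is exact except at the start, where it equals $\gamma\alpha ae_2$ instead of $\gamma\alpha ae_1$. The policy $\pi_z$ plays $\operatorname{sign}(z_2)$, which is greedy for $\psi$. If $\theta_1\theta_2>0$, then $\pi_\theta$ is optimal and the other action loses $2\gamma\alpha|\theta_1|$.

The Gram matrix of ESOR-BFM after $k$ episodes is $\lambda I+ke_1e_1^\top$, so its refresh times are deterministic. Its ridge estimate has second coordinate zero. A refresh sets the second coordinate of each perturbation to $\sqrt\lambda(g\pm1/\nu)$, where $g$ is a fresh standard normal drawn after the sign is fixed. This coordinate is unchanged until the next refresh, and the executed action is its sign for the selected member. Each action therefore has probability at least $\mathbb P(g\ge1)>0.15$.

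The posterior is always symmetric under $\theta_2\mapsto-\theta_2$, so posterior sampling plays a uniform action. Its regret on any task is $\gamma\alpha\theta_1\operatorname{sign}(\theta_2)n$. ∎

### 5.2 Where the New Terms Come From

This paragraph and the next give intuition for the proof in Appendix A. A random fraction of order $\delta$ of the policies behave as $\psi$ predicts. The others incur a small hidden loss $g$. Every policy also has a task-dependent return of size $h$ and reveals one linear measurement of the task. The learner has three options:

- Ignore the task, at cost $hn$.
- Learn the task through defective policies, which takes $d^2/h^2$ episodes and costs $gd^2/h^2$.
- Find about $d$ sound policies, which requires testing $d/\delta$ policies at cost $1/g$ each.

A single sound policy is not enough, because it measures only one direction. Equating the three costs gives $d^{3/4}\delta^{-1/4}\sqrt n$. The term $n^{1/3}(d/\delta)^{2/3}$ arises when only sound policies reach informative states, and they do so rarely.

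## 6 CONCLUSION

With linear rewards and a known task distribution, a learner can match the zero-shot policy on most tasks without any assumption on the quality of the BFM. Equation (1) gives the worst-case price, up to logarithms, at a fixed horizon.

The upper bound is statistical. It requires samples from $\mu_{\mathcal D}$, which is log-concave whenever $\mu$ is, and we have not evaluated the method empirically. The lower bound uses a constructed task distribution. The optimal rate for a prescribed distribution and the optimal dependence on $H$ remain open.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.

S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

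Anonymous. Ensemble sampling with optimistic refreshes for behavior foundation models. Submitted to *ICLR*, 2027.

J. Asmuth, L. Li, M. Littman, A. Nouri, and D. Wingate. A Bayesian sampling approach to exploration in reinforcement learning. *UAI*, 2009.

M. Aziz, J. Anderton, E. Kaufmann, and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. *ALT*, 2018.

L. Bagot, M. Lefort, and L. Matignon. Exploration and online transfer with behavioral foundation models. arXiv:2606.29980, 2026.

A. R. Chaudhuri and S. Kalyanakrishnan. Quantile-regret minimisation in infinitely many-armed bandits. *UAI*, 2018.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.

T. Rupf, M. Bagatella, M. Vlastelica, and A. Krause. Optimistic task inference for behavior foundation models. *ICLR*, 2026.

P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.

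A. Touati and Y. Ollivier. Learning one representation to optimize all rewards. *NeurIPS*, 2021.

S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. *ICML*, 2018.

Z. Wen, B. Kveton, and A. Ashkan. Efficient learning in large-scale combinatorial semi-bandits. *ICML*, 2015.

Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

## A THE LOWER BOUND

### A.1 Construction

We do not optimize constants. Set

$$\delta_0=10^{-5},\qquad M=\lfloor\delta_0/\delta\rfloor,\qquad \rho=\frac1{512M},\qquad p=d-2,\qquad K=100n .$$

Then $M\ge\max\{1,\delta_0/(2\delta)\}$, $\rho/100>\delta$, and $p\ge d/3$.

A *family* of models is specified by an integer $\tau\ge1$, a number $h\in[0,1]$, and a pair $(q_0,q_1)$ equal to either $(1,1)$ or $(0,\frac1{4\tau})$. Put $g=1/(2\sqrt\tau)$.

**Dynamics.** Actions are pairs $a=(u,j)\in\{\pm1\}^p\times[K]$, and we call $j$ the *tag*. A model in the family is determined by a set $\mathcal G$ of *good* actions. The other actions are *bad*.

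From the start state, action $(u,j)$ leads to a state $(\xi,b,u)$, where $\xi\in\{\pm1\}$ and $b\in\{0,1\}$ are independent and

$$(\mathbb E\xi,\mathbb Eb)=\begin{cases}(0,\ q_1)&\text{if the action is good},\\(-g,\ q_0)&\text{if it is bad}.\end{cases}$$

All other transitions lead to a sink. The start and sink have zero features, and

$$\phi(\xi,b,u)=\Big(\frac\xi2,\ \frac{bhu}{2\sqrt p},\ 0\Big)\in\mathbb B^d .$$

The reward noise is standard Gaussian.

**Tasks.** Let $\tilde\mu$ be the law of

$$\theta=\Big(\frac12,\ \frac{\sigma}{20\sqrt p},\ \frac{\omega}{2K}\Big),$$

where $\sigma\sim\mathcal N(0,I_p)$ and $\omega\sim\mathrm{Unif}([K])$ are independent. Let $\mu$ be $\tilde\mu$ conditioned on $\mathcal B=\{\|\sigma\|_2\le10\sqrt p\}$. Then $\mu$ is supported in $\mathbb B^d$, and $\tilde\mu(\mathcal B)\ge0.99$ by Markov's inequality. The mean reward of state $(\xi,b,u)$ is $\xi/4+bh\langle u,\sigma\rangle/(40p)$.

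**The BFM.** The policy $\pi_z$ always plays $a(z)=(u,j)$, where $u=\operatorname{sign}(z_2,\dots,z_{d-1})$ and $j$ is the element of $[K]$ nearest to $2Kz_d$. Ties are broken in a fixed way. Thus $a(\theta)=(\operatorname{sign}\sigma,\omega)$.

The estimate $\psi$ is the exact SF of the MDP in which all actions are good. The policies are greedy for $\psi$, and the SF error is at most $(g+q_1-q_0)/2\le\tau^{-1/2}$. The BFM does not depend on $\mathcal G$.

**Loss.** We allow the learner to choose actions directly. Only the first action $a_k=(u_k,j_k)$ of episode $k$ matters. Rewards at the start and sink are pure noise, and we treat them as part of the learner's random seed. Define

$$Z=\sum_{k=1}^n\Big[\frac g4\mathbb 1\{a_k\notin\mathcal G\}+\frac{q_1h}{80p}\big(\|\sigma\|_1-\langle u_k,\sigma\rangle\big)\Big].$$

Both terms in the bracket are nonnegative. If $a(\theta)\in\mathcal G$, the expected return of $\pi_\theta$ exceeds that of $a_k$ by at least $\gamma$ times the bracket. For a bad action with $q_0=0$, this uses $\|\sigma\|_1-\langle u,\sigma\rangle\le2\|\sigma\|_1$. Hence

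$$a(\theta)\in\mathcal G\quad\Longrightarrow\quad \pi_\theta\text{ is optimal and }R_n(\theta)\ge\gamma\,\mathbb E[Z\mid\mathcal G,\theta].\tag{3}$$

### A.2 Proof of Theorem 1

Fix a learner. Let $\mathbb P$ be the experiment in which each action is good independently with probability $\rho$, and $\theta\sim\tilde\mu$ is independent of $\mathcal G$. We state four lemmas and prove them in Appendix A.3.

**Lemma 1 (From random models to a set of tasks).** *If $\mathbb P(Z\ge r)\ge1/25$, then for some $\mathcal G$,*

$$\mu\{\theta:\ a(\theta)\in\mathcal G,\ R_n(\theta)\ge\gamma r/100\}\ge\rho/100 .$$

Fix a budget $t_0\ge\tau$, either an integer or $\infty$. Let $\zeta$ be the episode of the $t_0$-th play of a bad action, or $n$ if there is no such episode. Let $N_a$ count the plays of $a$ in the first $\zeta$ episodes. Define

$$F=\sum_{a\in\mathcal G}\min\{N_a,\tau\},\qquad y_k=\frac{b_khu_k}{40p},\qquad A=\sum_{k\le\zeta}y_ky_k^\top,\qquad \mathcal I=\mathbb E\operatorname{tr}\big(A(I+A)^{-1}\big).$$

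**Lemma 2 (Good actions are expensive to find).** *If $t_0<\infty$, then $\mathbb EF\le16\rho t_0$.*

**Lemma 3 (Each action measures one direction).** *If $t_0=Mp\tau$ and $h^2\tau(Mq_0+q_1)\le2p$, then $\mathcal I\le p/16$.*

**Lemma 4 (Little information forces loss).** *If $\mathcal I\le p/16$, then*

$$\mathbb P\Big(Z\ge\min\Big\{\frac{gt_0}4,\ \frac{q_1hn}{800}\Big\}\Big)\ge\frac1{25}.$$

*Proof of Theorem 1.* Define

$$\Phi_1=p\sqrt n,\qquad \Phi_2=p^{3/4}M^{1/4}\sqrt n,\qquad \Phi_3=\sqrt{Mn},\qquad \Phi_4=n^{1/3}(Mp)^{2/3}.$$

We give four families. In family $i$ we show that $\mathbb P(Z\ge r)\ge1/25$ for some $r\gtrsim\min\{n,\Phi_i\}$.

*Family 1.* Take $q_0=q_1=1$, $\tau=n$, $t_0=\infty$, and $h=\min\{1,p/\sqrt n\}$. Then $\mathcal I\le\mathbb E\operatorname{tr}A=nh^2/(1600p)\le p/16$. Lemma 4 gives $r=hn/800$.

*Family 2, available when $n\ge M^{3/2}p^{1/2}$.* Take $q_0=q_1=1$, $t_0=Mp\tau$, and

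$$\tau=\lceil nM^{-3/2}p^{-1/2}\rceil,\qquad h=\min\big\{1,\sqrt{p/(M\tau)}\big\}.$$

Lemmas 3 and 4 give $r\gtrsim\min\{Mp\sqrt\tau,hn\}$. Rounding increases $\tau$ by at most a factor of two, so $Mp\sqrt\tau\ge\Phi_2$ and $hn\ge\min\{n,\Phi_2/\sqrt2\}$.

*Family 3, available when $n\ge2M$.* Take $q_0=q_1=1$, $h=0$, $\tau=\lfloor n/(2M)\rfloor$, and $t_0=M\tau$. Lemma 2 gives $\mathbb EF\le\tau/32$, so $F<\tau$ with probability at least $31/32$. On that event, fewer than $\tau$ of the first $\zeta$ plays are good. Since $t_0+\tau\le n$, the number of bad plays must reach $t_0$. Thus $Z\ge M\sqrt\tau/8\gtrsim\Phi_3$.

*Family 4.* Take $h=1$, $\tau=\lceil(n/(Mp))^{2/3}\rceil$, $(q_0,q_1)=(0,\frac1{4\tau})$, and $t_0=Mp\tau$. Lemmas 3 and 4 give $r\gtrsim\min\{Mp\sqrt\tau,n/\tau\}\gtrsim\min\{n,\Phi_4\}$.

It remains to choose a family. If $n<2M$, then $\Phi_4\ge n/2$ and we use family 4. Otherwise we use an available family with the largest $\Phi_i$. Nothing is lost when family 2 is unavailable. In that case, $\Phi_2\le\Phi_1$ if $M\le p$, and if $M>p$ then

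$$(\Phi_2/\Phi_4)^{12}=pn^2/M^5<p^2/M^2<1 .$$

The chosen family therefore has $r\gtrsim\min\{n,\max_i\Phi_i\}\gtrsim\Phi$. Lemma 1, implication (3), and $\rho/100>\delta$ give the regret claim.

Finally, family 4 is chosen only if $n<2M$ or $\Phi_4\ge\Phi_3$, and either condition implies $n\le2p^4M$. In the other families, $\tau/n$ is bounded below by a positive function of $d$ and $\delta$. In all cases the SF error is at most $\tau^{-1/2}\le C(d,\delta)/\sqrt n$. ∎

### A.3 Proofs of Technical Lemmas

*Proof of Lemma 1.* Let $\mathbb P^+$ be $\mathbb P$ conditioned on $a(\theta)\in\mathcal G$, an event of probability $\rho$. Equivalently, draw $(\mathcal G,\theta)$ from $\mathbb P$ and add $a(\theta)$ to $\mathcal G$ before the interaction.

The last feature coordinate is always zero, so the interaction under $\mathbb P$ is independent of $\omega$. The learner therefore plays the tag $\omega$ with probability at most $n/K=0.01$. The two experiments can be coupled so that, outside this event, they have the same history and the same $Z$. Hence

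$$\mathbb P^+(Z\ge r,\ \mathcal B)\ge0.04-0.01-0.01=0.02 .$$

Let $f(\mathcal G,\theta)=\mathbb P(Z\ge r\mid\mathcal G,\theta)$. The last display implies $\mathbb P^+(f\ge0.01,\ \mathcal B)\ge0.01$, and so

$$\mathbb P\big(a(\theta)\in\mathcal G,\ f\ge0.01,\ \mathcal B\big)\ge\rho/100 .$$

Some fixed $\mathcal G$ attains this bound. Conditioning on $\mathcal B$ can only increase the mass of the corresponding tasks, and (3) bounds their regret from below. ∎

*Proof of Lemma 2.* For an action $a$, let $\zeta_a$ be the first episode at whose end one of the following holds:

- $a$ has been played $\tau$ times;
- bad actions other than $a$ have been played $t_0$ times in total;
- $n$ episodes have elapsed.

Let $F_a\le\tau$ count the plays of $a$ up to $\zeta_a$. If $a$ is good, then $F_a=\min\{N_a,\tau\}$. If $a$ is bad, every play counted by $F_a$ is among the first $t_0+\tau$ bad plays. Therefore

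$$\sum_{a\in\mathcal G}F_a=F,\qquad \sum_{a\notin\mathcal G}F_a\le2t_0.\tag{4}$$

Condition on $\theta$ and on the status of every action other than $a$. Then $\zeta_a$ is a stopping time whose definition does not involve the status of $a$. Let $P_0$ and $P_1$ be the laws of the history up to $\zeta_a$ when $a$ is bad and good, respectively.

One play of $a$ contributes at most $g^2=1/(4\tau)$ to $\mathrm{KL}(P_0\|P_1)$ through $\xi$. It contributes at most $-\log(1-\frac1{4\tau})\le1/(2\tau)$ through $b$. Given the state, the reward has the same law in both cases. The chain rule gives $\mathrm{KL}(P_0\|P_1)\le\mathbb E_0F_a/\tau$.

Densities $f_0,f_1$ of these laws satisfy $f_1\le2f_0+2(\sqrt{f_1}-\sqrt{f_0})^2$ and $\int(\sqrt{f_1}-\sqrt{f_0})^2\le\mathrm{KL}(P_0\|P_1)$. Since $0\le F_a\le\tau$,

$$\mathbb E_1F_a\le2\mathbb E_0F_a+2\tau\,\mathrm{KL}(P_0\|P_1)\le4\mathbb E_0F_a .$$

Averaging over the conditioning gives

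$$\mathbb E[F_a\mathbb 1\{a\in\mathcal G\}]\le\frac{4\rho}{1-\rho}\,\mathbb E[F_a\mathbb 1\{a\notin\mathcal G\}].$$

Sum over $a$, and use (4) and $\rho\le1/2$. ∎

*Proof of Lemma 3.* Lemma 2 gives $\mathbb EF\le p\tau/32$. Write $A=A_1+A_2$, where $A_2$ collects the plays of good actions with $N_a\ge\tau$. There are at most $F/\tau$ such actions, and the vectors $y_k$ of one action are parallel. Thus $\operatorname{rank}A_2\le F/\tau$. Since $(I+A)^{-1}\preceq(I+A_2)^{-1}\preceq I$,

$$\operatorname{tr}\big(A(I+A)^{-1}\big)\le\operatorname{tr}A_1+\operatorname{tr}\big(A_2(I+A_2)^{-1}\big)\le\operatorname{tr}A_1+F/\tau .$$

Each episode contributing to $A_1$ has $k\le\zeta$ and is either a bad play or one of the first $\tau$ plays of a good action. Given $\mathcal G$, these conditions are determined before $b_k$ is drawn. Using $\|y_k\|_2^2=b_kh^2/(1600p)$, we get

$$\mathbb E\operatorname{tr}A_1\le\frac{h^2(q_0t_0+q_1\mathbb EF)}{1600p}\le\frac{h^2\tau(Mq_0+q_1)}{1600}\le\frac p{800}.$$

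Hence $\mathcal I\le p/800+p/32\le p/16$. ∎

*Proof of Lemma 4.* We use a Gaussian posterior calculation, as in Rusmevichientong & Tsitsiklis (2010). Condition on $\mathcal G$, the learner's seed, and the history up to $\zeta$. The likelihood depends on $\sigma$ only through unit-variance Gaussian observations of $\langle y_k,\sigma\rangle$. The posterior of $\sigma$ is therefore Gaussian with covariance $(I+A)^{-1}$. Its mean $\hat\sigma$ satisfies

$$\mathbb E\|\hat\sigma\|_2^2=p-\mathbb E\operatorname{tr}(I+A)^{-1}=\mathcal I\le p/16 .$$

Let $\bar u=n^{-1}\sum_{k\le\zeta}u_k\in[-1,1]^p$. By Cauchy–Schwarz, $\mathbb E\langle\bar u,\sigma\rangle=\mathbb E\langle\bar u,\hat\sigma\rangle\le p/4$.

Put $U=(\|\sigma\|_1-\langle\bar u,\sigma\rangle)/p$. Then $0\le U\le2\|\sigma\|_1/p$, so $\mathbb EU^2\le4$. Also $\mathbb EU\ge\sqrt{2/\pi}-1/4\ge1/2$. It follows that

$$\tfrac12\le\tfrac1{10}+2\sqrt{\mathbb P(U\ge1/10)},$$

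so $\mathbb P(U\ge1/10)\ge1/25$.

If the number of bad plays reaches $t_0$, then $Z\ge gt_0/4$. Otherwise $\zeta=n$ and $Z\ge q_1hnU/80$. The claimed bound thus holds on $\{U\ge1/10\}$. ∎

## B THE UPPER BOUND

### B.1 Proof of Theorem 2

We first analyze one copy of Algorithm 1. Define $\operatorname{gap}(z)=v(\theta)-\langle x(z),\theta\rangle\le2$. For a member $z$, let $\bar w(z)$ be the mean of $w(X)$ under $\pi_z$, using the matrix $V$ of its epoch. The next three lemmas are proved in Appendix B.2.

**Lemma 5 (Good event).** *Draw $\theta\sim\mu$ and run Algorithm 1. With probability at least $1-\delta/2$, all of the following hold.*

- *(E1) Every member $z$ of every epoch satisfies $\|z-\theta\|_V\le\beta$.*
- *(E2) Every computed $\hat v_i$ satisfies $|\hat v_i-v(z)|\le c_i$. Every $W_i$ computed in Step 3 satisfies $i\bar w(z)\le2W_i+4\iota$.*
- *(E3) Every closing epoch has a member $z$ with $v(z)\ge v(\theta)$.*

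Call this event $\mathcal E$. By (E1), $|\langle X,z-\theta\rangle|\le w(X)$ for all $X\in\mathbb B^d$. Thus every member satisfies

$$|v(z)-\langle x(z),\theta\rangle|\le\bar w(z).\tag{5}$$

By (E2) and the acceptance rule, every accepted member has $\bar w(z)\le2\Delta$.

**Lemma 6 (The level tracks the benchmark).** *On $\mathcal E$, after Step 1 and after each halving in Step 5,*

$$v(\theta)-8\Delta\le L\le\langle x(z^\circ),\theta\rangle .$$

**Lemma 7 (Regret of one phase).** *On $\mathcal E$, the sum of $\operatorname{gap}(z_k)_+$ over a complete or incomplete phase with accuracy $\Delta$ is*

$$O\Big(\iota^4\Big[\frac{d^2+d^{3/2}\delta^{-1/2}+\delta^{-1}}{\Delta}+\frac{d}{\delta\sqrt\Delta}\Big]\Big).$$

*Proof of Theorem 2.* **One copy.** We claim that, for a universal constant $C_0$,

$$\sum_{k=1}^n\operatorname{gap}(z_k)_+\le C_0\iota^4\Phi=\Lambda\qquad\text{on }\mathcal E.\tag{6}$$

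This is immediate if $\Phi=n$. Otherwise, sum Lemma 7 over the dyadic values $\Delta\ge\epsilon$. By Lemma 6, the final incumbent has gap at most $8\epsilon$. The left side of (6) is therefore

$$O\Big(\iota^4\Big[\frac{d^2+d^{3/2}\delta^{-1/2}+\delta^{-1}}{\epsilon}+\frac d{\delta\sqrt\epsilon}\Big]+n\epsilon\Big).$$

Definition (1) gives $\Phi^2\ge n(d^2+d^{3/2}\delta^{-1/2}+\delta^{-1})$ and $\Phi^{3/2}\ge\sqrt n\,d/\delta$. Substituting $\epsilon=\Phi/n$ proves (6).

**Exceptional tasks.** Call $\theta$ exceptional if the inequality in (6) fails with probability greater than $1/2$ given $\theta$. By Lemma 5 and Markov's inequality, exceptional tasks have mass at most $\delta$.

**Combining the copies.** Fix a task that is not exceptional. Each episode starts afresh, so we may generate the $\iota$ independent runs of length $n$ in advance and let the index rule reveal them. With probability at least $1-2^{-\iota}$, some run satisfies the inequality in (6).

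Within a run, the variables $G_k/D_H-\langle x(z_k),\theta\rangle$ are martingale differences that are conditionally sub-Gaussian with variance proxy 2. With probability at least $1-2\iota ne^{-\iota}$, all their partial sums in all runs are at most $2\sqrt{n\iota}$ in absolute value.

Suppose both events hold. The successful copy always has index (2) at least $v(\theta)$, so every selected copy does too. Fix $n'\le n$, and consider a copy that has used $i\ge1$ of the first $n'$ episodes. At its last selection, its total normalized return satisfied

$$S\ge(i-1)v(\theta)-\Lambda-2\sqrt{n\iota}.$$

Its $i$ gaps thus sum to at most $\Lambda+4\sqrt{n\iota}+2$. Summing over the copies and accounting for the failure events gives

$$\frac{R_{n'}(\theta)}{D_H}\le\iota\big(\Lambda+4\sqrt{n\iota}+2\big)+2n\big(2^{-\iota}+2\iota ne^{-\iota}\big).$$

The last term is at most 1, and $\Phi\ge\sqrt n$. The right side is therefore $O(\iota^5\Phi)$. ∎

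*Proof of Corollary 1.* Restart the method on blocks $i=1,2,\dots$ of length $2^i$, using $\delta_i=(i+1)^{-2}$. Since $\sum_i\delta_i<\infty$, the Borel–Cantelli lemma shows that almost every task is exceptional in only finitely many blocks. Those blocks contribute at most a finite constant $C_\theta$.

In any other block, $\iota=O(i)$ and $\Phi\le4d\,2^{i/2}(i+1)^2$. By Theorem 2, each prefix of that block contributes at most $O(D_Hd\,2^{i/2}i^7)$. Every block begun by episode $n$ has $2^i\le n+1$, and summing over these blocks gives the claim. ∎

### B.2 Proofs of Technical Lemmas

*Proof of Lemma 5.* **Ideal labels.** Given $X_k$, the variable $G_k/D_H-\langle X_k,\theta\rangle$ is centered and 1-sub-Gaussian. Since $\iota\ge12$, clipping changes the mean of the label by at most

$$\int_{\kappa-1}^\infty2e^{-s^2/2}\,ds\le e^{-\iota}.$$

At a total cost of $ne^{-\iota}$ in probability, we may therefore assume that

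$$\mathbb P(Y=y\mid X,\theta)=\tfrac12\big(1+y\langle X,\theta\rangle/\kappa\big),\qquad y\in\{\pm1\}.$$

Algorithm 1 uses rewards only through the labels it reads, so we may also draw each label at the moment it is read.

Let $\mathcal F_e$ contain the members, trajectories, and labels read before epoch $e$. Given $\mathcal F_e$, the members and trajectories of epoch $e$ are generated without reference to $\theta$, and hence are independent of it. Induction over epochs and Bayes' rule show that $\theta$ has conditional law $\mu_{\mathcal D}$ given $\mathcal F_e$. There are at most $n$ epochs.

**(E1).** Let $\hat\theta=V^{-1}\sum_{\mathcal D}\kappa YX$. The errors $\kappa Y-\langle X,\theta\rangle$ are conditionally centered and $\kappa$-sub-Gaussian. Also $\log\det V\le d\log(1+n)\le d\iota$. By Lemma 8, with probability at least $1-e^{-\iota}$, every epoch satisfies

$$\|\theta-\hat\theta\|_V\le\kappa\sqrt{d\iota+2\iota}+1\le\beta/2 .$$

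Given $\mathcal F_e$, each member has the same law as $\theta$. Each member therefore violates this inequality with unconditional probability at most $e^{-\iota}$. By the triangle inequality, (E1) fails with probability at most $(1+nm)e^{-\iota}$.

**(E2).** Within an epoch, $w$ is fixed and the runs of a given member are i.i.d. For fixed $i$, Hoeffding's inequality gives $\mathbb P(|\hat v_i-v(z)|>c_i)\le2e^{-\iota}$. Since $e^{-s/2}\le1-s/4$ on $[0,2]$, we have $\mathbb Ee^{-W_i/2}\le e^{-i\bar w(z)/4}$. Markov's inequality then gives $\mathbb P(i\bar w(z)>2W_i+4\iota)\le e^{-\iota}$. A union bound over epochs, members, $i$, and Steps 3 and 4 costs at most $5n^2me^{-\iota}$.

**(E3).** Put $\delta'=\delta/(4\iota)$, and define the $\mathcal F_e$-measurable quantile

$$v_e=\sup\big\{s:\ \mu_{\mathcal D}(v\ge s)\ge\delta'\big\}.$$

Then $\mu_{\mathcal D}(v\ge v_e)\ge\delta'$ and $\mu_{\mathcal D}(v>v_e)\le\delta'$. The probability that some epoch has no member with $v(z)\ge v_e$ is at most $ne^{-m\delta'}\le ne^{-\iota}$.

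Whether epoch $e$ closes is determined by $\mathcal F_e$ and the epoch's members and trajectories. This event is thus conditionally independent of $\theta$. There are at most $1+\log_2(1/\epsilon)\le\iota$ phases, so

$$\sum_e\mathbb P\big(e\text{ closes},\ v(\theta)>v_e\big)\le\delta'\sum_e\mathbb P(e\text{ closes})\le\delta'\iota=\delta/4 .$$

Outside these two failure events, (E3) holds.

**Total.** The failure probabilities sum to at most $\delta/4+9n^2me^{-\iota}$. We have $m\le5\iota^2/\delta$, $\iota^2e^{-\iota/2}\le2.2$, and $e^{-\iota/2}\le(\delta/(20n))^2$. The second term is therefore at most $99\delta/400<\delta/4$. ∎

*Proof of Lemma 6.* Both inequalities hold after Step 1, where $L=-1$ and $\Delta=1$. Consider a closing epoch with accuracy $\Delta$.

A survivor has $c_N\le\Delta$ and $\bar w(z)\le2\Delta$. By (E2) and (5), its score is at most $\langle x(z),\theta\rangle$. This preserves the right inequality.

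By (E3), some member has $v(z)\ge v(\theta)$. If it is rejected in either step, then $L>\hat v_i+c_i\ge v(\theta)$. Otherwise its score is at least $v(\theta)-4\Delta$. In both cases the updated level is at least $v(\theta)-4\Delta$, which is the left inequality after $\Delta$ is halved. ∎

*Proof of Lemma 7.* **One member.** Suppose $z$ is run $i$ times in Step 3 or in Step 4. If $i\ge2$, it was not rejected after run $i-1$, so $L-v(z)\le2c_{i-1}$. If $i=1$, then $L-v(z)\le2$. In both cases $i(L-v(z))\le4\sqrt{\iota i}$. Write

$$\operatorname{gap}(z)=\big(v(\theta)-L\big)+\big(L-v(z)\big)+\big(v(z)-\langle x(z),\theta\rangle\big).$$

Lemma 6 and (5) give

$$i\operatorname{gap}(z)_+\le8i\Delta+4\sqrt{\iota i}+i\bar w(z).\tag{7}$$

**Comparison.** Here $i\le N=O(\iota/\Delta^2)$ and $\bar w(z)\le2\Delta$. At most $m$ members are compared in a phase, so (7) sums to $O(\iota^3/(\delta\Delta))$.

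**Length of screening.** Let $T$ be the number of screening episodes in the phase, $Q$ the number of members screened, and $W$ the sum of $w(X)$ over these episodes.

Adding a buffer to $\mathcal D$ multiplies $\det V$ by at least $1+\sum_{\rm buffer}\|X\|_{V^{-1}}^2\ge2$. Since $\det V\le(1+n)^d$, the phase has at most $1+d\log_2(1+n)\le d\iota$ epochs. Hence $Q\le d\iota m\le5d\iota^3/\delta$.

Each summand $\|X\|_{V^{-1}}^2$ is at most 1, so the sum over any buffer is at most 2. By Cauchy–Schwarz and the arithmetic–geometric mean inequality,

$$W\le\beta\sqrt{2d\iota T}\le\frac{\Delta T}2+\frac{100d^2\iota^3}{\Delta}.$$

A member screened $i\ge2$ times was not accepted after run $i-1$, so $i\Delta\le W_i+3\iota$. The same bound is trivial for $i=1$. Summing over members gives $\Delta T\le W+3\iota Q$. Together, these bounds yield

$$\max\{\Delta T,\ W,\ \iota Q\}=O\Big(\iota^4\Big[\frac{d^2}\Delta+\frac d\delta\Big]\Big).\tag{8}$$

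**Regret of screening.** Sum (7) over the screened members. By (E2) and Cauchy–Schwarz, the total is at most

$$8\Delta T+4\sqrt{\iota QT}+2W+4\iota Q .$$

Equation (8) bounds the first, third, and fourth terms, since $\Delta\le1$. For the second, (8) and the bound on $Q$ give

$$\sqrt{\iota QT}=O\Big(\iota^4\sqrt{\frac d\delta\Big[\frac{d^2}{\Delta^2}+\frac d{\delta\Delta}\Big]}\Big)=O\Big(\iota^4\Big[\frac{d^{3/2}\delta^{-1/2}}{\Delta}+\frac d{\delta\sqrt\Delta}\Big]\Big).$$

Adding the cost of comparison completes the proof. ∎

### B.3 Auxiliary Lemma

**Lemma 8 (Theorem 2 of Abbasi-Yadkori et al., 2011, with unit regularization).** *Let $\|\theta\|_2\le1$ and $y_i=\langle x_i,\theta\rangle+\eta_i$. Suppose that $x_i$ is predictable and that $\eta_i$ is adapted, conditionally centered, and conditionally $\kappa$-sub-Gaussian. Put $V_t=I+\sum_{i\le t}x_ix_i^\top$ and $\hat\theta_t=V_t^{-1}\sum_{i\le t}y_ix_i$. For every $\iota>0$, with probability at least $1-e^{-\iota}$,*

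$$\|\hat\theta_t-\theta\|_{V_t}\le\kappa\sqrt{\log\det V_t+2\iota}+1\qquad\text{for all }t\ge0 .$$
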